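# Stateless Flow Control in Õ(1/ε) Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a local, stateless and self-stabilizing mechanism for maximum throughput flow control on fixed paths. Its convergence time is linear in $1/\epsilon$, up to logarithmic factors. Roughly, each agent follows this rule:

> Raise your request when your path is cheap, lower it when your path is expensive, and let your rate drift towards your request.

As in the model of Awerbuch and Khandekar, rounds are synchronous but unnumbered, and an agent reads only its own flow and the total flow on its edges. From any initial flow, the flow is feasible after every round, and it is $1+\epsilon$ approximate in all rounds after the first $\tilde O(\log k\cdot\log(mB)/\epsilon)$. Here $k$ counts commodities, $m$ counts edges, and $B$ is the ratio of the extreme benefits. Awerbuch and Khandekar obtained a dependence of $\epsilon^{-6}$, and later $\epsilon^{-5}$. The exponent $1$ is optimal.

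The mechanism writes two numbers into the low-order digits of each flow, so it needs exact readings on logarithmically many bits. No encoding is needed if each edge may report two totals. We also show that a class of threshold mechanisms, which contains that of Awerbuch and Khandekar, needs $\Omega(1/\epsilon^2)$ rounds.

## 1 Introduction

This paper asks how quickly uncoordinated senders can learn to share a network. In the flow control problem, each commodity has a fixed path and earns a fixed benefit per unit of flow. The commodities must choose rates that respect the edge capacities and nearly maximize the total benefit. Each sees only the congestion along its own path.

The usual solution turns congestion into a price. For accuracy $\epsilon$, the price must rise steeply within an $\epsilon$ fraction of the capacity. Steps must then be small, or the flows overshoot. A path whose price is off by a factor $1+\epsilon$ changes its flow by only about an $\epsilon^2$ fraction per round. Momentum is the standard remedy in optimization. To use it here, we must make it work without initialization or a round counter, and without ever overloading an edge.

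**Stateless algorithms.** A mechanism is *stateless* if each agent's next flow is a fixed function of its present flow and the present loads on its edges. A guarantee that holds from every initial flow then gives self-stabilization. After a crash, or a change in the network or the commodities, the current flow is simply another starting point.

## 2 The stateless framework and our results

We use the setting of Awerbuch and Khandekar [4]. The network is a directed graph with $m$ edges and capacities $c(e)\in[1,C]$. There is a set $\mathcal P$ of $k$ commodities. Each is identified with its nonempty path $p$ and has benefit $b_p\in[1/B,1]$. For $v\in\mathbb R^{\mathcal P}$ put

$$v(e)=\sum_{p\ni e}v(p),\qquad \ell_v(e)=\frac{v(e)}{c(e)},\qquad U(v)=\sum_p b_p\,v(p).$$

A flow $f\ge0$ is *feasible* if $\ell_f(e)\le1$ for all $e$. Let $U^*$ be the largest value of a feasible flow. A feasible $f$ is $1+\epsilon$ *approximate* if $(1+\epsilon)U(f)\ge U^*$.

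Every path has at most $L$ edges, and every edge lies on at most $\Delta$ paths. One may always take $L=m$ and $\Delta=k$. Agent $p$ knows $b_p$, the capacities on $p$, the accuracy $\epsilon\in(0,1]$, and the bounds $B,C,L,\Delta$. In each round all agents simultaneously read $f(p)$ and $f(e)$ for $e\in p$, and then write a new $f(p)$. Nothing else survives the round.

**Theorem 1.** *Let $\kappa=\ln(1+250\Delta)$. Run the deterministic stateless mechanism of Fig. 2 from any nonnegative flow, with synchronous rounds and exact readings. The flow is feasible after every round. It is $1+\epsilon$ approximate in every round $t\ge T$, where*

$$T=O\!\left(\frac{\kappa}{\epsilon}\cdot\log\frac{\kappa BL}{\epsilon}\cdot\log\frac{\kappa}{\epsilon}\right).$$

*All flows written by the mechanism are fixed-point numbers with $O(\log(2C\Delta/\epsilon)+\log\log(4BL))$ bits.*

In particular $T=\tilde O(\log k\cdot\log(mB)/\epsilon)$, where $\tilde O$ hides powers of $\log(\kappa/\epsilon)$ and logarithms are read as at least $1$. The bound in [4] is $\tilde O(\log k\cdot\log^7(mCB)/\epsilon^6)$. Our round bound does not involve $C$, and it depends on the size of the network only through $L$ and $\Delta$.

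The speed has a cost. Our agents have the same inputs as those of [4], but they do not follow the greedy rule of that paper. They use the low-order digits of their flows to retain two numbers and to add these numbers up on the edges. This makes the rule discontinuous and sensitive to measurement error. The encoding can be dropped if the network offers one more signal.

**Theorem 2.** *Suppose that each agent sends at a rate $x(p)$, posts a request $z(p)$, and reads the totals $x(e)$ and $z(e)$ on its edges. Run* RouteMetric *and* RateUpdate *of Fig. 2 in synchronous rounds, without rounding, from any $x,z\ge0$. Then $x$ is feasible after every round and $1+\epsilon$ approximate in every round $t\ge T$. Moreover, $x$ converges geometrically to a limit that does not depend on the start.*

Call a mechanism a *threshold mechanism* if it behaves as follows on a single edge of capacity $1$. Each benefit $b$ has a threshold load $\lambda(b)$. At a feasible flow with load $\ell$, agent $p$ changes its flow by

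$$r_p\cdot(\lambda(b_p)-\ell)\quad\text{for some }\ 0\le r_p\le\tfrac12\big(f(p)+1/\Delta\big).$$

Thus the agents move towards their thresholds without overshooting.

**Theorem 3.** *Consider a deterministic mechanism that preserves feasibility and reaches a $1+\epsilon$ approximate flow within $T$ rounds from every feasible start.*

*(a) For small $\epsilon$ we have $T=\Omega(1/\epsilon)$, even if $L=\Delta=2$ and $B=C=1$.*

*(b) If it is a threshold mechanism, and $\epsilon\le1/4$, $B\ge4$, $\Delta\ge2$, then $T=\Omega(\log\Delta\cdot\log B/\epsilon^2)$. The mechanism of [4] is a threshold mechanism.*

Part (a) is the known locality bound of Bartal, Byers and Raz [7]. We include its short proof for flow control instances.

### 2.1 Previous work

**Stateful algorithms.** Flow control is a packing LP. Bartal, Byers and Raz [7] gave a distributed algorithm with $\epsilon^{-4}$ dependence. Allen-Zhu and Orecchia [1] obtained $\epsilon^{-3}$ with a "semi-stateless" algorithm. A small modification of it gives $\epsilon^{-2}$, as noted by Diakonikolas and Orecchia [10]. Diakonikolas and Kornowski [9] recently reached $\epsilon^{-1}$ in the parallel model, and they report independent concurrent work with the same dependence. Their method uses a special initial point and global operations on probability simplices, so it is neither local nor stateless. Awerbuch and Varghese [6] make local algorithms self-stabilizing by storing their whole history, at a cost in memory that grows with the running time.

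**Stateless algorithms.** Garg and Young [12] gave a flow control mechanism whose convergence time is linear in $B$. Awerbuch and Khandekar [4] made it poly-logarithmic, and later treated general positive LPs with $\epsilon^{-5}$ dependence [5]. Marašević, Stein and Zussman [13] extended this approach to fair allocation.

| Stateless | Distributed | Problem | Convergence time |
|---|---|---|---|
| no | yes | packing LP [7] | $\mathrm{polylog}/\epsilon^4$ |
| partly | yes | packing LP [1], see [10] | $\mathrm{polylog}/\epsilon^2$ |
| no | no | packing LP [9] | $\mathrm{polylog}/\epsilon$ |
| yes | yes | flow control [12] | $B\cdot\mathrm{polylog}/\epsilon^{O(1)}$ |
| yes | yes | flow control [4] | $\tilde O(\log k\cdot\log^7(mCB)/\epsilon^6)$ |
| yes | yes | packing LP [5] | $\mathrm{polylog}/\epsilon^5$ |
| yes | yes | flow control [this paper] | $\tilde O(\log k\cdot\log(mB)/\epsilon)$ |

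Fig. 1: Algorithms that give a $1+\epsilon$ approximation for flow control.

**Borrowed ideas.** We use exponential prices as in [4], and entropic steps as in [1]. The coupling of rates and requests is Nesterov's acceleration [14] in the form of Auslender and Teboulle [3]. Acceleration has been applied to sequential packing [2] and to proportional fairness [8]. The Cauchy–Schwarz estimate in Lemma 4 follows [10]. Keeping data in a continuous variable is a familiar device, used for example by oblivious robots [11].

We add a second price that bounds the total request on each edge (Lemma 5). This yields a width-independent accelerated method with a time-invariant rule and no memory at the edges. We also add a flow update that stays feasible when the encoded data are corrupt.

## 3 The mechanism

Agent $p$ works with a *rate* $x(p)$ and a *request* $z(p)$. Write $[a]_+=\max\{a,0\}$. Let $\lfloor a\rfloor_\delta$ denote $a$ rounded down to a multiple of $\delta$, with $\lfloor a\rfloor_0=a$.

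---

**(a) Procedure Main.** In each round:

1. Read $f(p)$, and $f(e)$ for $e\in p$. Call Control.
2. Set $(x(p),z(p))=\mathrm{Dec}(f(p))$, and $(x(e),z(e))=\mathrm{Dec}(f(e))$ for $e\in p$.
3. Call RouteMetric, RateUpdate and FlowUpdate.

Here $\mathrm{Dec}(a)=(\delta n_1,\delta n_2)$, where $\lfloor aN^2/\omega\rfloor=n_0N^2+n_1N+n_2$ for integers $n_0,n_1,n_2$ with $0\le n_1,n_2<N$.

**(b) Procedure Control.**

1. $\alpha=\epsilon/20$, $\ M=10^4$, $\ \kappa=\ln(1+250\Delta)$, $\ \nu=2\log_2(4M\kappa BL/\alpha)$.
2. $\eta=1/(M\nu)$, $\ \mu=\nu/\alpha$, $\ \gamma=\alpha/\kappa$, $\ \tau=\eta\gamma/(1+\eta\gamma)$.
3. $u_p=\min_{e\in p}c(e)$, $\ \theta_p=u_p/\Delta$.
4. $W=\lceil2\kappa/\alpha\rceil$, $\ \xi=\gamma\alpha^2/(12W^2)$, $\ \delta=\tau\xi/(3\Delta)$.
5. $N=\lfloor250\Delta C/\delta\rfloor+1$, $\ \omega=\alpha/(4\Delta)$.

**(c) Procedure RouteMetric.** Let $q=(1-\tau)x+\tau z$ and

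$$\varphi(t)=\frac{\alpha}{BL}\exp\big(\mu(t-1+2\alpha)\big),\qquad \sigma(t)=\frac{\max\{1,t/100\}^\nu-1}{BL}.$$

Set $y(p)=\sum_{e\in p}\varphi(\ell_q(e))$ and $s(p)=\sum_{e\in p}\sigma(\ell_z(e))$.

**(d) Procedure RateUpdate.**

1. If some $e\in p$ has $\ell_x(e)>1$ or $\ell_z(e)>250$, then *reset*: $x'(p)=z'(p)=0$.
2. Otherwise define $z'(p)$ and $x'(p)$ by
$$\ln\Big(1+\frac{z'(p)}{\theta_p}\Big)=(1-\tau)\left[\ln\Big(1+\frac{z(p)}{\theta_p}\Big)+\eta\Big(1-\frac{y(p)+s(p)}{b_p}\Big)\right]_+,$$
$$x'(p)=(1-\tau)x(p)+\tau z'(p).$$
3. Set $x^+(p)=\lfloor\min\{x'(p),u_p\}\rfloor_\delta$ and $z^+(p)=\lfloor\min\{z'(p),250u_p\}\rfloor_\delta$.

**(e) Procedure FlowUpdate.** With the convention $0/0=0$, set

$$g(p)=\min\left\{(1-3\alpha)x^+(p),\ \ \frac{(1-\alpha)f(p)}{\max_{e\in p}\ell_f(e)}+\frac{\alpha\theta_p}{2}\right\}.$$

Write the new flow

$$f^+(p)=\omega\left(\Big\lfloor\frac{g(p)}{\omega}\Big\rfloor+\frac{x^+(p)}{\delta N}+\frac{z^+(p)}{\delta N^2}\right).$$

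Fig. 2: The mechanism for commodity $p$.

---

**The Control procedure.** Requests move at speed $\eta$, which depends only logarithmically on $\epsilon$. Rates follow at speed $\tau=\Theta(\epsilon/(\kappa\nu))$. The parameters satisfy

$$\frac{\tau}{1-\tau}=\eta\gamma,\qquad \tau\mu\le\eta\gamma\mu=\frac1{M\kappa},\qquad \exp(500\tau\mu)\le2,\qquad 250\tau\le\alpha. \tag{1}$$

The vector $\theta$ is a feasible flow, and $\theta_p\ge1/\Delta$.

**The RouteMetric procedure.** The price $y$ charges for the load that the present requests are about to produce. The price $s$ charges for excessive requests. Put $R=2\kappa/\eta$. Since $2^{\nu/2}\ge\nu$, we have $2^\nu\ge4M\kappa\nu BL/\alpha=2RBL/\alpha$. Hence

$$\varphi(1-2\alpha)=\frac{\alpha}{BL},\qquad \varphi(1-\alpha)\ge R,\qquad \sigma(200)\ge R. \tag{2}$$

**The RateUpdate procedure.** The request accumulates the profit of the path, and the rate is a moving average of the requests. A request may be far larger than its rate. Only the total request on each edge needs to be controlled.

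**The FlowUpdate procedure.** The digits of an arbitrary initial flow are meaningless, so feasibility cannot rest on them. The second term in $g(p)$ guarantees feasibility without using any decoded value. The first term makes the flow follow the rate.

## 4 Analysis

**Notation.** A *state* is a pair of vectors $x,z\ge0$. In an *exact step*, all agents run RouteMetric and RateUpdate on the true totals of a state. Sections 4.1 and 5 concern exact steps, and they also hold with $\delta=0$.

For $v\ge0$ let

$$\Phi(v)=\sum_e c(e)\int_0^{\ell_v(e)}\varphi(t)\,dt,\qquad H(v)=\sum_p b_p\int_0^{v(p)}\ln(1+t/\theta_p)\,dt.$$

Both functions are convex and nondecreasing, and $y=\nabla\Phi(q)$. If $v$ is feasible, then $H(v)\le\kappa U(v)$. The Bregman divergence of $H$ is

$$D(v,\bar v)=\sum_p b_p\left[(v(p)+\theta_p)\ln\frac{v(p)+\theta_p}{\bar v(p)+\theta_p}-v(p)+\bar v(p)\right].$$

Taylor's theorem gives

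$$D(v,\bar v)\ge\sum_p\frac{b_p\,(v(p)-\bar v(p))^2}{2(\max\{v(p),\bar v(p)\}+\theta_p)}. \tag{3}$$

Let $\|v\|=\sum_pb_p|v(p)|$.

**Definition 1.** Let $F=\Phi-U+\gamma H$. This function is strictly convex and coercive on $v\ge0$, so it has a unique minimizer $w$. The *potential* of a state is

$$\Psi(x,z)=F(x)-F(w)+\gamma D(w,z).$$

**Definition 2.** A state is

- *admissible* if $\ell_x(e)\le1$ and $\ell_z(e)\le250$ for all $e$;
- *settled* if it results from an admissible state by an exact step.

### 4.1 Preliminary observations

**Lemma 1.** *An exact step from any state satisfies the following.*

*(a) $z'+\theta\le\exp(\eta)(z+\theta)$.*

*(b) If $y(p)+s(p)\ge Rb_p$, then $z'(p)=0$.*

*(c) The state $(x',z')$ is admissible. Hence the caps in line 3 of* RateUpdate *have no effect, and $(x^+,z^+)$ is admissible.*

*Proof.* Part (a) holds because prices are nonnegative. For (b), we may assume that $p$ does not reset. Then $z(p)\le250u_p$, so the bracket in line 2 has argument at most $\kappa+\eta-2\kappa<0$.

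For (c), fix an edge $e$. If $\ell_z(e)\ge200$, then (2) and (b) give $z'(e)=0$. Otherwise (a) gives $\ell_{z'}(e)\le201\exp(\eta)\le250$.

Next, $x'\le(1-\tau)x+\tau z'$ always holds. There are three cases.

- If $\ell_x(e)>1$, every path through $e$ resets.
- If $\ell_x(e)\le1$ and $\ell_q(e)\ge1-\alpha$, then $z'(e)=0$ by (2) and (b). So $\ell_{x'}(e)\le1$.
- Otherwise $\ell_{x'}(e)\le\ell_q(e)+250\tau\le1$ by (1). □

Thus the state is settled after two exact steps, and no agent resets from then on.

**Lemma 2.** *The flow $w$ is feasible and $U(w)\ge(1-4\alpha)U^*$. Every admissible state satisfies $\|x-w\|^2\le6U^*\Psi(x,z)/\gamma$.*

*Proof.* If $w(p)>0$, then $\partial_pF(w)=0$. So $\varphi(\ell_w(e))\le b_p<R$ for every $e\in p$. By (2), $w$ is feasible.

Let $v$ be an optimal flow scaled by $1-2\alpha$. Convexity and (2) give

$$\Phi(v)\le\langle\nabla\Phi(v),v\rangle\le\frac\alpha B\sum_pv(p)\le\alpha U(v).$$

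Also $\gamma H(v)\le\alpha U(v)$. Therefore $U(w)\ge-F(w)\ge-F(v)\ge(1-2\alpha)^2U^*$.

Finally, $F-\gamma H$ is convex and $w$ minimizes $F$, so $\Psi(x,z)\ge F(x)-F(w)\ge\gamma D(x,w)$. By (3) and Cauchy–Schwarz,

$$\|x-w\|^2\le2D(x,w)\,U(x+w+\theta)\le6U^*D(x,w).\qquad\square$$

**Lemma 3.** *From any state, after $O(\kappa\nu)$ exact steps we have $\Psi=O(\kappa)\,U^*$.*

*Proof.* After one step the state is admissible. Then

$$\Phi(x)\le\langle\nabla\Phi(x),x\rangle\le BL\varphi(1)U^*\le\exp(2\nu)U^*.$$

Consider a step from an admissible state. Since $x'-x=\eta\gamma(z'-x')$, convexity gives

$$\Phi(x')-\Phi(x)\le\eta\gamma\,\langle\nabla\Phi(x'),z'-x'\rangle. \tag{4}$$

We have $\ell_{x'}\le\ell_q+250\tau$, so $\nabla\Phi(x')\le2y$ by (1). Lemma 1 then yields

$$\langle\nabla\Phi(x'),z'\rangle\le2R\,U(z')\le500RU^*.$$

By (2), the edges with $\ell_{x'}(e)<1/2$ contribute at most $\alpha U(x')\le U^*$ to $\Phi(x')$. For $t\ge1/2$ we have $\int_0^t\varphi\le\varphi(t)/\mu\le2t\varphi(t)/\mu$. Hence

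$$\langle\nabla\Phi(x'),x'\rangle=\sum_ec(e)\,\ell_{x'}(e)\,\varphi(\ell_{x'}(e))\ge\frac\mu2\big(\Phi(x')-U^*\big).$$

Put $K=1+1000R/\mu=O(\kappa)$. Substituting both estimates into (4) gives

$$\Big(1+\frac1{2M\kappa}\Big)\big(\Phi(x')-KU^*\big)\le\Phi(x)-KU^*.$$

Rounding down does not increase $\Phi$. So $\Phi(x)\le(K+1)U^*$ after $O(\kappa\nu)$ steps.

The other terms of $\Psi$ are at most $O(U^*)$. Indeed $\gamma H(x)\le\alpha U^*$, $-F(w)\le U^*$, and $D(w,z)\le\kappa U(w+\theta)+U(z)\le(2\kappa+250)U^*$. □

### 4.2 Main theorems

The first key statement is that the potential contracts. It is proved in Section 5.

**Theorem 4 (Potential decrease).** *An exact step from a settled state satisfies*

$$\Psi(x^+,z^+)\le(1-\tau)\Psi(x,z)+3\delta\Delta U^*.$$

**Corollary 1.** *There is a bound $T_1=O\big(\frac{\kappa\nu}{\alpha}\log\frac\kappa\alpha\big)$ such that, from any state, $\|x-w\|\le\alpha U^*/W$ after any number $t\ge T_1$ of exact steps.*

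*Proof.* After $O(\kappa\nu)$ steps the state is settled and Lemma 3 applies. Since $3\delta\Delta\le\tau\xi$, a further $j$ steps give $\Psi\le\big((1-\tau)^jO(\kappa)+\xi\big)U^*$. This is at most $2\xi U^*$ once $j$ exceeds $O(\tau^{-1}\log(\kappa/\xi))$. We have $\tau^{-1}=O(\kappa\nu/\alpha)$ and $\log(\kappa/\xi)=O(\log(\kappa/\alpha))$. Now apply Lemma 2, noting that $12\xi/\gamma=\alpha^2/W^2$. □

The second key statement transfers this convergence to the actual flow. Let $f_t$ be the flow after round $t$ of the full mechanism, and let $(x_t,z_t)$ be the pair $(x^+,z^+)$ computed in that round. The proof is in Section 6.

**Theorem 5 (Optimality).** *For any $f_0\ge0$, the following hold.*

*(a) The flow $f_t$ is feasible for all $t\ge1$.*

*(b) For $t\ge1$, the state $(x_{t+1},z_{t+1})$ results from $(x_t,z_t)$ by an exact step.*

*(c) Suppose $t\ge W+2$ and $\|x_j-w\|\le\alpha U^*/W$ for $t-W<j\le t$. Then $U(f_t)\ge(1-9\alpha)U^*$.*

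*Proof of Theorems 1 and 2.* For $\alpha\le1/20$ we have $(1-9\alpha)(1+20\alpha)\ge1$. So Corollary 1 and Theorem 5 give Theorem 1 with $T=T_1+W+2$. Every written flow is a multiple of $\omega/N^2$ and is at most $C$. It therefore takes $O(\log(C\Delta\nu/\alpha))$ bits, as claimed.

For Theorem 2, take $\delta=0$. Feasibility is Lemma 1. Corollary 1 and Lemma 2 give $U(x)\ge(1-5\alpha)U^*$ after $T_1$ rounds. Theorem 4 and Lemma 2 give geometric convergence to $w$. □

*Remark.* The proofs use no property of the graph, and they remain valid if paths are multisets of edges counted with multiplicity. So Theorems 1 and 2 cover packing LPs with a nonnegative integer matrix and no zero column. In that case $\Delta$ bounds the row sums and $L$ bounds the column sums.

## 5 Potential decrease: proof of Theorem 4

Let $(x,z)$ be settled. Let $(x^-,z^-)$ be its admissible predecessor, with associated vectors $q^-,y^-,s^-$. The request update will gain $(\tau/\eta)D(z',z)$. Half of this gain pays for the curvature of $\Phi$, and the other half pays for the second price.

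**Lemma 4.** *The error $S=\Phi(x')-\Phi(q)-\langle y,x'-q\rangle$ is at most $\frac{\tau}{2\eta}D(z',z)$.*

*Proof.* Put $d=z'-z$, so that $x'-q=\tau d$. We first show that

$$d(p)\ne0\ \Longrightarrow\ y(p)<2Rb_p. \tag{5}$$

We have $q\le x+\tau z\le q^-+\tau(z^-)'+\tau z$. Thus $\ell_q\le\ell_{q^-}+500\tau$, and $y\le2y^-$ by (1). If $y(p)\ge2Rb_p$, then Lemma 1(b) applies to both the previous step and the present one. So $z(p)=z'(p)=0$, which proves (5).

On the segment from $q$ to $x'$, each load changes by at most $250\tau$. The derivative of $\varphi$ on edge $e$ therefore stays at most $2\mu\varphi(\ell_q(e))$. By Taylor's theorem,

$$S\le\tau^2\mu\sum_e\varphi(\ell_q(e))\,c(e)\,\ell_d(e)^2.$$

Let $a(p)=\max\{z(p),z'(p)\}+\theta_p$. Then $\ell_a(e)\le501$, and Cauchy–Schwarz gives $c(e)\ell_d(e)^2\le501\sum_{p\ni e}d(p)^2/a(p)$. Using (5), (3) and (1) in turn,

$$S\le501\tau^2\mu\sum_p\frac{y(p)\,d(p)^2}{a(p)}\le2004\,\tau^2\mu R\,D(z',z)\le\frac{4008}{M}\cdot\frac\tau\eta\,D(z',z).\qquad\square$$

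**Lemma 5.** $\langle s,w-z'\rangle\le\frac1{2\eta}D(z',z)$.

*Proof.* We first bound the growth of $s$. Lemma 1(a) gives $\ell_z(e)\le\exp(\eta)\ell_{z^-}(e)+\exp(\eta)-1$. Since $2\exp(\eta)-1\le\exp(2\eta)$,

$$\max\{100,\ell_z(e)\}\le\exp(2\eta)\max\{100,\ell_{z^-}(e)\}.$$

As $\exp(2\eta\nu)\le2$, we get $\sigma(\ell_z(e))\le2\sigma(\ell_{z^-}(e))+1/(BL)$. Summing along a path gives $s(p)\le2s^-(p)+b_p$.

Let $\mathcal A=\{p:s(p)<5b_p/\eta\}$. For $p\notin\mathcal A$, the last bound implies $\eta(1-s^-(p)/b_p)\le-2$. The update rule then gives $z(p)\le\exp(-2)z^-(p)$. So the paths outside $\mathcal A$ contribute at most $250\exp(-2)<34$ to any load $\ell_z(e)$.

An edge with $\sigma(\ell_z(e))>0$ has $\ell_z(e)>100$. Since $\theta$ and $w$ are feasible, such an edge satisfies

$$\sum_{p\in\mathcal A,\ p\ni e}(z(p)-\theta_p)\ge(100-34-1)\,c(e)\ge60\,w(e).$$

Multiply by $\sigma(\ell_z(e))$ and sum over these edges. As $s,z'\ge0$, we obtain

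$$\langle s,w-z'\rangle\le\sum_{p\in\mathcal A}s(p)\left(\frac{z(p)-\theta_p}{60}-z'(p)\right).$$

A positive term has $z(p)>\theta_p$ and $z'(p)<z(p)/60$. Its value is at most $b_pz(p)/(12\eta)$. The same path contributes at least

$$\frac{b_p\,(59z(p)/60)^2}{4z(p)}\ge\frac{b_pz(p)}6$$

to the lower bound (3) on $D(z',z)$. Summing over the positive terms proves the lemma. □

We now prove Theorem 4. By convexity, the tangent plane of $\Phi$ at $q$ lies below $\Phi$ at both $x$ and $w$. Since $x'=(1-\tau)x+\tau z'$,

$$\Phi(x')\le(1-\tau)\Phi(x)+\tau\Phi(w)+\tau\langle y,z'-w\rangle+S.$$

Adding the convex function $\gamma H-U$ gives

$$F(x')-F(w)\le(1-\tau)\big(F(x)-F(w)\big)+\tau\big[\langle y-b,z'-w\rangle+\gamma H(z')-\gamma H(w)\big]+S. \tag{6}$$

Coordinatewise differentiation shows that $z'$ minimizes

$$Q(v)=\langle y+s-b,v\rangle+\gamma H(v)+\eta^{-1}D(v,z)$$

over $v\ge0$. The function $Q$ is an affine function plus $(\gamma+\eta^{-1})H$. First-order optimality therefore gives $Q(w)\ge Q(z')+(\gamma+\eta^{-1})D(w,z')$. So the bracket in (6) is at most

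$$\langle s,w-z'\rangle+\eta^{-1}D(w,z)-\eta^{-1}D(z',z)-(\gamma+\eta^{-1})D(w,z').$$

By (1), $\tau/\eta=(1-\tau)\gamma$ and $\tau(\gamma+\eta^{-1})=\gamma$. Hence

$$\Psi(x',z')\le(1-\tau)\Psi(x,z)+S+\tau\langle s,w-z'\rangle-\frac\tau\eta D(z',z)\le(1-\tau)\Psi(x,z),$$

where the last step uses Lemmas 4 and 5.

It remains to account for rounding, which lowers each coordinate by at most $\delta\le\delta\Delta\theta_p$. Since $\Phi$ and $H$ are nondecreasing, $F(x^+)\le F(x')+\delta\Delta U^*$. Also,

$$D(w,z^+)-D(w,z')\le\sum_pb_p(w(p)+\theta_p)\ln\frac{z'(p)+\theta_p}{z^+(p)+\theta_p}\le\delta\Delta\,U(w+\theta)\le2\delta\Delta U^*.$$

As $\gamma\le1$, the theorem follows. □

## 6 Optimality: proof of Theorem 5

Whatever values were decoded, $x^+(p)/\delta$ and $z^+(p)/\delta$ are integers in $[0,250C/\delta]$. The two encoded terms in $f^+(p)/\omega$ thus add up to less than $1$, and

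$$|f^+(p)-g(p)|\le\omega\le\alpha\theta_p/4. \tag{7}$$

**Part (a).** For every edge $e$ we have $\sum_{p\ni e}f(p)/\max_{e'\in p}\ell_f(e')\le c(e)$. By (7), $\ell_{f^+}(e)\le(1-\alpha)+\alpha/2+\alpha/4\le1$.

**Part (b).** At most $\Delta$ paths use an edge. So the edge totals of $x_t/\delta$ and $z_t/\delta$ are integers below $N$, and no carry occurs when the flows $f_t(p)$ are added. Hence $\mathrm{Dec}$ returns the true values and the true totals in round $t+1$.

**Part (c).** Let $j\ge2$. By (b) and Lemma 1, $x_j$ is feasible. Then (7) gives $\ell_{f_j}(e)\le1-3\alpha+\alpha/4\le1-2\alpha$. Since $(1-\alpha)/(1-2\alpha)\ge1+\alpha$, another use of (7) gives

$$f_{j+1}(p)\ge\min\Big\{(1-3\alpha)x_{j+1}(p)-\frac{\alpha\theta_p}4,\ \ (1+\alpha)f_j(p)+\frac{\alpha\theta_p}4\Big\}.$$

Let $\underline x(p)=\min_{t-W<j\le t}x_j(p)$ and $a_p=(1-3\alpha)\underline x(p)-\alpha\theta_p/4$. Induction on $i=0,\dots,W$ yields

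$$f_{t-W+i}(p)\ge\min\Big\{a_p,\ \frac{\theta_p}4\big((1+\alpha)^i-1\big)\Big\}.$$

We have $(1+\alpha)^W\ge\exp(\kappa)=1+250\Delta$. At $i=W$ the second term therefore exceeds $u_p\ge a_p$, so $f_t(p)\ge a_p$.

By the hypothesis and Lemma 2,

$$U(\underline x)\ge U(w)-\sum_{t-W<j\le t}\|x_j-w\|\ge(1-5\alpha)U^*.$$

Thus $U(f_t)\ge\big((1-3\alpha)(1-5\alpha)-\alpha/4\big)U^*\ge(1-9\alpha)U^*$. □

## 7 Lower bounds: proof of Theorem 3

**Part (a).** Take a directed line with unit capacities and unit benefits, where commodity $i$ uses edges $i$ and $i+1$. The instance $I_r$ has the commodities $-r,\dots,r$, and its optimum is $r+1$.

If $i\equiv r\pmod2$, the other commodities split into $r$ adjacent pairs. So every feasible flow has $U(f)\le r+f(i)$. When $r+1<1/(2\epsilon)$, a $1+\epsilon$ approximate flow must then have $f(i)>1/2$. It follows that $f(0)>1/2$ for even $r$, and $f(0)<1/2$ for odd $r$.

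Take the largest $r$ with $r+2<1/(2\epsilon)$, and start $I_r$ and $I_{r+1}$ from the zero flow. Information travels one commodity per round, so commodity $0$ acts identically in both instances for $r$ rounds. This shows that the two instances cannot both be $1+\epsilon$ approximate in the same round $t\le r$.

To exclude their being approximate in different rounds as well, consider $I_r$ alone. The agents $0$ and $1$ run the same rule and see identical neighborhoods for $r-1$ rounds, so their flows are equal during that time. An approximate flow needs one of these flows above $1/2$ and the other below it. Hence $T\ge r=\Omega(1/\epsilon)$.

**Part (b).** We work on one edge of capacity $1$. Let $\beta_j=(1+4\epsilon)^{-j}$ for $0\le j\le J$, where $J=\lfloor\ln B/\ln(1+4\epsilon)\rfloor\ge2$.

Suppose that two agents have different benefits from this list, and let $f_1$ be the flow of the one with the higher benefit. A $1+\epsilon$ approximate flow must satisfy

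$$f_1+\frac{1-f_1}{1+4\epsilon}\ge\frac1{1+\epsilon},$$

which implies $f_1\ge1/2$.

We claim that $\lambda(\beta_j)\in[1-\epsilon,1)$ for $1\le j\le J$. If $\lambda(\beta_j)<1-\epsilon$, a lone agent starting from zero never reaches flow $1-\epsilon$. If $\lambda(\beta_j)\ge1$, an agent with benefit $\beta_j$ and flow $1$ never decreases its flow. Feasibility then keeps a competitor of benefit $\beta_0$ at zero. Both cases contradict convergence.

By the pigeonhole principle, two of these $J$ thresholds differ by at most $d=\epsilon/(J-1)=O(\epsilon^2/\log B)$. Take two agents with the corresponding benefits. Start the higher-benefit agent at zero and the other at its own threshold.

Their coefficients satisfy $r_1+r_2\le\frac12(1+2/\Delta)\le1$. Each new load is thus a convex combination of the old load and the two thresholds, so the load stays between the thresholds. It follows that $f_1+1/\Delta$ grows by a factor of at most $1+d/2$ per round. Reaching $f_1\ge1/2$ takes at least

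$$\frac2d\ln(1+\Delta/2)=\Omega(\log\Delta\cdot\log B/\epsilon^2)$$

rounds.

Finally, consider the mechanism of [4] with $k=\Delta$, and write $\hat\alpha,\hat\mu$ for its parameters $\alpha,\mu$. Define $\lambda(b)$ by $\hat\mu\exp(\hat\mu(\lambda(b)-1))=b$. An agent moves only if $|\lambda(b_p)-\ell|\ge\ln(1+\hat\alpha)/\hat\mu$. The move has the sign of $\lambda(b_p)-\ell$, and its size is at most $(f(p)+1/k)\,\hat\alpha/(8\hat\mu)$. Since $\hat\alpha\le1$, this is a threshold mechanism. □
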